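# The Exact Power of Wide Graph Neural Networks Trained with Random Node Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) with random node initialization (RNI) are universal: suitable weights approximate any invariant function on graphs of bounded size. We ask how much of this power is available to a network that starts from random weights and is then trained. We answer this exactly for wide networks in which a constant fraction of the embedding is randomized. With sum or mean pooling, a function can be learned if and only if it is invariant under color refinement on *unordered pairs* of nodes, a test strictly between 1-WL and 2-WL. The upper bound holds simultaneously for all weights of bounded norm whose relative distance from the initialization tends to zero, and so it covers feature learning. For the very architecture that was proved universal, it rules out telling a hexagon from two triangles. The hypotheses are sharp: universality returns at every constant relative distance, and max pooling escapes every level of the Weisfeiler-Leman hierarchy.

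## 1 Introduction

Deterministic MPNNs distinguish the same graphs as the one-dimensional Weisfeiler-Leman test (1-WL) [Morris et al., 2019; Xu et al., 2019]. Higher-order networks go further, at the price of storing a state for every tuple of nodes. RNI is a much cheaper remedy: the initial node embeddings are filled with fresh random numbers in every run [Sato et al., 2021]. Abboud, Ceylan, Grohe and Lukasiewicz [2021] proved that this makes MPNNs universal.

The question behind their work is how RNI affects what MPNNs can *learn*, and how the resulting models compare with higher-order networks. Their theorem and their experiments address it in different settings. The theorem uses one random number per node and hand-built weights that evaluate a logical sentence. The experiments randomize between one eighth and all of the embedding and obtain the weights by training. The trained models nearly match a network of 2-WL power, though they converge more slowly. Since every pair in the datasets is 2-WL distinguishable, the experiments cannot show whether trained models are any stronger than that.

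In this paper, we determine the power of trained MPNNs with RNI at large width. The answer is a refinement procedure on unordered pairs of nodes, which we call UWL. A wide network with random weights averages over its many random coordinates. Of the random node identifiers, only their pairwise inner products remain visible, and training cannot change this without moving the weights a long way. Our contributions are as follows:

- We prove that wide MPNNs with RNI learn a function by gradient flow if and only if it is UWL-invariant. They are thus strictly stronger than 1-WL and strictly weaker than 2-WL.
- We prove the upper bound non-asymptotically, uniformly over the weights and, for normalized aggregation, uniformly over graphs of all sizes.
- We show that layers with separate self, neighbor and readout matrices cannot separate $C_6$ from $2C_3$ in this regime. With bounded weights, overcoming either limitation takes training time at least linear in the width.
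- We show that the barrier disappears at any constant relative distance from the initialization, and also under max pooling.

All proofs are given in the appendix.

## 2 Graph Neural Networks

Graphs are finite, simple, undirected and unlabeled. We write $A$, $I$ and $J$ for the adjacency, identity and all-ones matrices, and $\mathcal G_n$ for the graphs with at most $n$ nodes, up to isomorphism. We number the tests $k$-WL as in [Cai et al., 1992]. At width $d$ we use the normalized inner product $\langle x,y\rangle=\frac1d\sum_i x_iy_i$ and the norm $|x|=\langle x,x\rangle^{1/2}$.

### 2.1 Message Passing Neural Networks

An *aggregator* assigns to each graph a matrix
$$S=D(\alpha I+\beta A+\gamma J)D'.$$
Here $\alpha,\beta,\gamma$ depend only on the number of nodes, and $D,D'$ are diagonal matrices whose entry at $v$ depends only on that number and on the degree of $v$. This includes sum, mean and symmetrically normalized aggregation, as well as global readouts.

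An *architecture* of depth $L$ has, in each layer $\ell$, three aggregators $S^\ell_1,S^\ell_2,S^\ell_3$, possibly zero, and a 1-Lipschitz activation $\sigma_\ell$ with $|\sigma_\ell(0)|\le1$. It also specifies a fraction $\pi\in[0,1]$ and a noise distribution, either $N(0,s^2)$ or uniform on $[-s,s]$, with $s\le 1$. In each run, every node $v$ independently receives a vector $r_v\in\mathbb R^d$ whose first $\lfloor\pi d\rfloor$ entries are independent noise and whose other entries are zero. The network computes $x_v^0=b^0+r_v$ and
$$z_v^\ell=b^\ell+\sum_{j=1}^3W_j^\ell\sum_uS_j^\ell(v,u)\,x_u^{\ell-1},\qquad x_v^\ell=\sigma_\ell(z_v^\ell),\qquad \mathcal N_\theta(G)=\frac1{|V|}\sum_v\langle a,x_v^L\rangle .$$
Its parameters $\theta$ are the matrices $W_j^\ell\in\mathbb R^{d\times d}$ and the vectors $b^\ell,a\in\mathbb R^d$.

Layers with the single aggregator $I$ form multilayer perceptrons, and the aggregator $J$ gives sum pooling. The layers of GCN [Kipf and Welling, 2017] and GIN [Xu et al., 2019] are special cases. We speak of an *ACR architecture* if every aggregator has at most one of $\alpha,\beta,\gamma$ nonzero. The networks of [Barceló et al., 2020], on which the universality theorem is built, are of this kind.

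Following [Abboud et al., 2021], the network *$(\epsilon,\delta)$-approximates* $f:\mathcal G_n\to\mathbb R$ if $\Pr(|\mathcal N_\theta(G)-f(G)|\le\epsilon)\ge1-\delta$ for every $G\in\mathcal G_n$. Unless stated otherwise, expectations are over the noise, with the weights held fixed.

### 2.2 Training

The initial matrices $\mathring W_j^\ell$ have independent $N(0,1/d)$ entries, so their Frobenius norm is about $\sqrt d$. Each bias starts as a multiple of the all-ones vector $\mathbf 1$, specified by the architecture, and $a$ starts at zero. We call $\theta$

- *$B$-bounded* if all $\|W_j^\ell\|_{\rm op}$, $|b^\ell|$ and $|a|$ are at most $B$, and
- *$\rho$-close* if $\|W_j^\ell-\mathring W_j^\ell\|_F\le\rho\sqrt d$ for all $j,\ell$.

Closeness with $\rho\to0$ is a weak restriction. It allows any change of bounded operator norm and rank $o(d)$, and such a change can alter every embedding by a constant amount.

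Given a finite training set and a target $f$, the loss $\mathcal L(\theta)$ is the average of $\mathbb E(\mathcal N_\theta(G)-f(G))^2$ over the training graphs. *Training* means gradient flow on $\mathcal L$ with respect to the norm
$$\|\theta\|^2=\sum\|W_j^\ell\|_F^2+\sum|b^\ell|^2+|a|^2,$$
with learning rate $1$ for $a$ and $\lambda\in(0,1]$ for all other parameters. This is the scaling under which wide networks learn features [Yang and Hu, 2021]. Whenever we refer to the flow, the activations are assumed to be continuously differentiable.

### 2.3 Color Refinement on Unordered Pairs

Place two indistinguishable tokens on a graph, possibly on the same node. There are three kinds of move: one token crosses an edge, both tokens cross an edge, or one token jumps to an arbitrary node. On symmetric matrices these moves act by
$$\mathsf M_1K=AK+KA,\qquad \mathsf M_2K=AKA,\qquad \mathsf M_3K=JK+KJ.$$
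The *unordered-pair Weisfeiler-Leman test* (UWL) is color refinement on token positions. The initial color $\chi_0(u,v)$ records whether $u=v$. The color $\chi_{k+1}(u,v)$ consists of $\chi_k(u,v)$ and the numbers $(\mathsf M_iE_c)(u,v)$ for $i=1,2,3$ and all colors $c$ of $\chi_k$, where $E_c$ is the indicator matrix of $c$. Note that $\chi_k(u,v)=\chi_k(v,u)$.

Two graphs are *UWL-equivalent* if they have the same multiset of colors in every round. A function is *UWL-invariant* if it agrees on equivalent graphs.

## 3 Trained MPNNs with Random Node Initialization

### 3.1 Learnability and Invariance

We compare two notions for a function $f:\mathcal G_n\to\mathbb R$. In both, "with high probability" means with probability tending to 1 over the initial weights as $d\to\infty$.

We call $f$ *learnable at large width* if, for all $\epsilon,\delta>0$, there are an architecture, a rate $\lambda$ and a time $T$ such that, with high probability, training on $\mathcal G_n$ for time $T$ yields an $(\epsilon,\delta)$-approximation of $f$.

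We call $f$ *representable near initialization* if, for all $\epsilon,\delta>0$, there are an architecture, a bound $B$ and a sequence $\rho_d\to0$ such that, with high probability, some $B$-bounded, $\rho_d$-close parameters $(\epsilon,\delta)$-approximate $f$. These parameters may be chosen by any method, with full knowledge of the initial weights.

**Theorem 1 (Exact characterization).** *For $f:\mathcal G_n\to\mathbb R$, the following are equivalent:*

1. *$f$ is learnable at large width;*
2. *$f$ is representable near initialization;*
3. *$f$ is UWL-invariant.*

*Moreover, one tanh architecture, depending only on $n$, learns all these functions.*

The upper bound follows from a finite-width statement. Call a graph *$B$-admissible* if the absolute row sums of all aggregators of the architecture are at most $B$ on it. With mean aggregation and mean readouts, all graphs of all sizes are 1-admissible. With plain sums, all of $\mathcal G_n$ is $n$-admissible.

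**Theorem 2 (Collapse).** *For every $L$ there are $C,c>0$ with the following property. Fix an architecture of depth $L$, a width $d$ and $B\ge4$. Each $\theta$ determines an explicit UWL-invariant function $F_\theta$ such that, with probability at least $1-Ce^{-d}$ over the initial weights,*
$$\Big(\mathbb E\,\big|\mathcal N_\theta(G)-F_\theta(G)\big|^2\Big)^{1/2}\le B^C\Big(\rho+\frac1d\Big)^{c}$$
*holds simultaneously for all $\rho\in[0,1]$, all $B$-bounded, $\rho$-close $\theta$, and all $B$-admissible graphs $G$.*

Thus a single run of a wide network is already close to an invariant function, and that function is bounded by UWL.

### 3.2 Result Overview

The function $F_\theta$ tracks one mean vector per node and one covariance per pair of nodes. Start with $\bar m_v^0=b^0$ and $\bar K^0=\nu I$, where $\nu=\mathbb E|r_v|^2$. In layer $\ell$, put
$$\bar\mu_v^\ell=b^\ell+\sum_jW_j^\ell\sum_uS_j^\ell(v,u)\,\bar m_u^{\ell-1},\qquad \bar\Sigma^\ell=\sum_jS_j^\ell\,\bar K^{\ell-1}(S_j^\ell)^\top. \tag{1}$$
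With $\zeta\sim N(0,\bar\Sigma^\ell)$ in $\mathbb R^V$, put
$$\bar m_{v,i}^\ell=\mathbb E\,\sigma_\ell(\bar\mu^\ell_{v,i}+\zeta_v),\qquad \bar K^\ell(u,v)=\frac1d\sum_i\operatorname{Cov}\big(\sigma_\ell(\bar\mu^\ell_{u,i}+\zeta_u),\,\sigma_\ell(\bar\mu^\ell_{v,i}+\zeta_v)\big). \tag{2}$$
Finally, $F_\theta(G)=\frac1{|V|}\sum_v\langle a,\bar m_v^L\rangle$. The trained matrices act on the means in (1), but they are absent from the formula for $\bar\Sigma^\ell$. The noise enters only through $\nu$, so at large width partial RNI has the same effect as full RNI of smaller variance.

To prove Theorem 2, we split each embedding into its mean and its fluctuation. The fluctuation has bounded variance in every direction, so a change of weights of Frobenius norm $o(\sqrt d)$ barely acts on it. It is effectively multiplied by the initial random matrices, which makes it look Gaussian. The difficulty is that the trained weights of one layer may depend arbitrarily on the initial weights of the next. We therefore approximate every possible fluctuation, in every graph, by one of $\exp(O(d^{3/2}))$ templates. A random matrix has $d^2$ independent entries, and this gives enough concentration for a union bound over all templates.

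For the converse, we consider all covariance matrices that tanh layers can produce, and choose one with the most distinct entries. Layers close to the identity cannot split its level sets further. We show that this forces the level sets to be stable under UWL. Two more layers turn the covariances into linearly independent features, on which training converges.

## 4 Consequences for Expressiveness

### 4.1 How Does RNI Compare with Higher-order GNNs?

**Proposition 3.** *UWL is strictly stronger than 1-WL and strictly weaker than 2-WL. UWL-equivalent graphs are cospectral.*

In particular, wide MPNNs with RNI cannot learn to separate strongly regular graphs with the same parameters. On the other hand, each pair in the EXP dataset of [Abboud et al., 2021] is within their reach. Its two graphs differ only in a triangle-free component, which contains a 5-cycle in the unsatisfiable case and none in the satisfiable case. Hence they differ in $\operatorname{tr}A^5$.

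A given architecture can be much weaker than UWL. By *max pooling* we mean replacing the output by $\langle a,\max_vx_v^L\rangle$, with the maximum taken coordinatewise.

**Corollary 4.** *For ACR architectures, $F_\theta(C_6)=F_\theta(2C_3)$ for all $\theta$. In the setting of Theorem 2, if the two graphs are $B$-admissible, their expected outputs differ by at most $B^C(\rho+1/d)^c$. This remains true with max pooling.*

Triangle detection is a standard motivation for RNI. At large width it requires a layer in which a node and its neighbors share a weight matrix, as in GCN and GIN.

### 4.2 How Long Does Training Take?

By Theorem 1, UWL-invariant functions are learned in time independent of the width. Everything else becomes slower as the network grows.

**Corollary 5.** *Fix an architecture, a training set with targets, $\Delta>0$, and graphs $G,H$ with $F_\theta(G)=F_\theta(H)$ for all $\theta$. There is $c_1>0$ such that, with high probability,*
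$$|\mathbb E\,\mathcal N_\theta(G)-\mathbb E\,\mathcal N_\theta(H)|<\Delta$$
*throughout training up to time $d^{c_1}$. For every $B$ there is $c_2>0$ such that the same holds at all times up to $c_2d$ at which the parameters are $B$-bounded.*

### 4.3 How Can the Barrier Be Broken?

**Theorem 6 (Sharpness).**

*(a) For every $f:\mathcal G_n\to\mathbb R$ and all $\epsilon,\delta,\rho>0$, there are an ACR architecture and a bound $B$ such that, with high probability, some $B$-bounded, $\rho$-close parameters $(\epsilon,\delta)$-approximate $f$.*

*(b) For every $k$ there are $k$-WL-equivalent graphs $G,H$ and a one-layer ReLU network with max pooling, $a=\mathbf 1$ and untrained weight matrices, whose outputs on $G$ and $H$ converge in probability to different constants as $d\to\infty$.*

Part (a) places the transition from UWL to universality exactly at constant relative distance. Part (b) contrasts with the deterministic setting, where max pooling is weaker than sum pooling [Xu et al., 2019]. The experiments of [Abboud et al., 2021] use max pooling, a choice listed among their hyperparameters. It turns out to affect expressiveness.

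## 5 Related Work

Sato et al. [2021] and Dasoulas et al. [2020] use random features and colorings to distinguish nodes. Since the universality theorem of [Abboud et al., 2021], efficient constructions have been found for bounded-depth threshold circuits [Grohe, 2023] and for polynomial-time algorithms [Rosenbluth and Grohe, 2025], and approximation rates have been proved [Gonon et al., 2026]. Kanatsoulis and Ribeiro [2024] count substructures through moments of random inputs. These results choose the weights freely.

The closest negative result is due to Nerem et al. [2026], who show that uniformly Lipschitz MPNNs with random features are not universal across all graph sizes. Their obstruction needs graphs of growing size, and the models they study are incomparable with $k$-WL. Our obstruction comes from the initial weights, occurs on fixed small graphs, and yields an exact characterization.

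Covariance recursions for random networks go back to [Neal, 1996; Daniely et al., 2016], and were developed for GNNs by Du et al. [2019]. Yang and Hu [2021] describe feature learning at infinite width along a fixed number of gradient steps. Theorem 2 instead controls a whole ball of weights. Its proof uses two classical ideas: random projections are nearly Gaussian [Sudakov, 1978; Diaconis and Freedman, 1984], and convex combinations can be sparsified by Maurey's sampling argument [Pisier, 1981]. The last step of our positive result is a standard kernel argument [Jacot et al., 2018; Chizat et al., 2019]. UWL is an unordered relative of the subgraph tests of [Zhang et al., 2023]. Symmetrized refinement also appears in the theory of Jordan schemes [Muzychuk et al., 2022].

## 6 Summary and Outlook

Wide MPNNs trained with RNI and sum or mean pooling have exactly the power of color refinement on unordered pairs. RNI gives them a real gain over 1-WL, but leaves them below 2-WL.

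Our bounds describe large widths, and their constants are not informative at a width such as 64. They do not cover attention, normalization layers, or a few random inputs amplified across the whole width, which requires operator norm of order $\sqrt d$. It remains open whether the linear time bound in Corollary 5 is attained, and whether max pooling with shared weights restores full universality.

## A Appendix

### A.1 Gaussian Preliminaries

We use the following standard facts [Bhatia, 1997; Boucheron et al., 2013; Vershynin, 2018]. Let $g$ be a standard Gaussian vector.

- For locally Lipschitz $F$, the Poincaré inequality gives $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|_2^2$. If $F$ is $\kappa$-Lipschitz, then $\Pr(|F-\mathbb EF|>\kappa t)\le2e^{-t^2/2}$.
- A $d\times d$ matrix with independent $N(0,1/d)$ entries has operator norm at most 4 with probability at least $1-e^{-2d}$.
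- Positive semidefinite $p\times p$ matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}^2\le\|\Sigma-\Sigma'\|_{\rm op}$. Hence $\zeta=\Sigma^{1/2}g$ and $\zeta'=\Sigma'^{1/2}g$ satisfy
$$\mathbb E\|\zeta-\zeta'\|_2^2\le p\,\|\Sigma-\Sigma'\|_{\rm op}. \tag{3}$$

For a random vector $Y$, write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. We keep the normalization $1/d$ for vectors in $\mathbb R^{3d}$.

Each noise distribution is a 1-Lipschitz image of a standard Gaussian. We may therefore view all the noise as a 1-Lipschitz function of a standard Gaussian *seed* $g$. A random vector in $\mathbb R^d$ or $\mathbb R^{3d}$ is *$\kappa$-regular* if it is centered and is a $\kappa$-Lipschitz function of the seed, in Euclidean norms. For $\kappa$-regular $Y,Y'$, any vector $w$ and any matrix $U$,
$$\mathbb E(w\cdot Y)^2\le\kappa^2\|w\|_2^2,\qquad \|UY\|\le\frac{\kappa\|U\|_F}{\sqrt d},\qquad \operatorname{Var}\langle Y,Y'\rangle\le\frac{12\kappa^4}{d}. \tag{4}$$
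The first bound is the Poincaré inequality. The second follows by summing over the rows of $U$, and gives $\|Y\|\le\sqrt3\kappa$. The third holds because the gradient of $\langle Y,Y'\rangle$ has norm at most $\kappa(\|Y\|_2+\|Y'\|_2)/d$.

### A.2 Proof of Theorem 2

We first show that $F_\theta$ is UWL-invariant. Let $G,H$ be UWL-equivalent, and run UWL until the joint partition of $V(G)^2\sqcup V(H)^2$ stops changing. Let $\chi$ be the resulting coloring. Call a matrix $K$, given on both graphs, *stable* if $K(u,v)$ depends only on $\chi(u,v)$. Call a node function $\phi$ *stable* if $\phi(v)$ depends only on $\chi(v,v)$. Stable matrices form a linear space that is closed under $\mathsf M_1,\mathsf M_2,\mathsf M_3$.

**Lemma 1.** *The color $\chi(u,v)$ determines the multiset $\{\!\{\chi(u,u),\chi(v,v)\}\!\}$. If $\phi$ and $K$ are stable and $S$ is an aggregator, then $S\phi$ and $SKS^\top$ are stable. Consequently, all $\bar m^\ell$ and $\bar K^\ell$ are stable, and $F_\theta(G)=F_\theta(H)$.*

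*Proof.* If $\phi$ is stable, so is the matrix $\mathsf M_3\operatorname{diag}\phi$, whose entries are $\phi(u)+\phi(v)$. Taking indicators for $\phi$ gives the first claim.

The function $A\phi$ is the diagonal of $\mathsf M_2\operatorname{diag}\phi$, so it is stable. In particular, degrees are stable. The function $J\phi$ is the same constant on both graphs, because their color counts agree. Hence $S\phi$ is stable.

The function $K\mathbf 1$ is half the diagonal of $\mathsf M_3K$, so it is stable. Therefore
$$JKJ=(\mathbf 1^\top K\mathbf 1)J\qquad\text{and}\qquad AKJ+JKA=\mathsf M_3\operatorname{diag}(AK\mathbf 1)$$
are stable. These two matrices, $K$, and the $\mathsf M_iK$ are all the terms of $(\alpha I+\beta A+\gamma J)K(\alpha I+\beta A+\gamma J)$. By the first claim, $K\mapsto DKD$ also preserves stability. Hence $SKS^\top$ is stable.

The last assertion follows by induction from (1) and (2). Indeed, $\bar K^\ell(u,v)$ is a function of $\bar\Sigma^\ell(u,v)$ and the unordered pair formed by $(\bar\mu^\ell_u,\bar\Sigma^\ell(u,u))$ and $(\bar\mu^\ell_v,\bar\Sigma^\ell(v,v))$. ∎

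Next we analyze one random matrix applied to fixed inputs.

**Lemma 2.** *Let $p\le6$, let $Y_1,\dots,Y_p\in\mathbb R^{3d}$ be $\kappa$-regular, and let $\zeta\sim N(0,\Sigma)$ with $\Sigma_{jk}=\mathbb E\langle Y_j,Y_k\rangle$. Let $\phi_1,\dots,\phi_d:\mathbb R^p\to\mathbb R$ be 2-Lipschitz. Let $\mathring W\in\mathbb R^{d\times3d}$ have independent $N(0,1/d)$ entries, independent of the seed, and rows $w_i$. Put*
$$X_i=\phi_i(w_i\cdot Y_1,\dots,w_i\cdot Y_p),\qquad \bar X_i=\phi_i(\zeta).$$
*With probability at least $1-4e^{-t^2/2}$ over $\mathring W$, both*
$$|\mathbb EX-\mathbb E\bar X|\qquad\text{and}\qquad\big|\,\|X-\mathbb EX\|-\|\bar X-\mathbb E\bar X\|\,\big|$$
*are $O\big(\kappa(d^{-1/4}+t/d)\big)$, with an absolute implied constant.*

*Proof.* First let both $w_i$ and the seed $g$ be random. Given $g$, the vector $(w_i\cdot Y_j)_j$ is Gaussian with covariance $\hat\Sigma_{jk}=\langle Y_j,Y_k\rangle$. By (4), $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm op}=O(\kappa^2/\sqrt d)$. By (3), the mean and the standard deviation of $X_i$ over $(w_i,g)$ are therefore within $O(\kappa d^{-1/4})$ of those of $\bar X_i$.

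By (4), the map $w_i\mapsto X_i\in L^2(g)$ is $O(\kappa)$-Lipschitz. This has two consequences. First, $\operatorname{Var}_{w_i}(\mathbb E_gX_i)=O(\kappa^2/d)$. Second,
$$U=|\mathbb E_gX-\mathbb E\bar X|\qquad\text{and}\qquad R=\|X-\mathbb E_gX\|$$
are $O(\kappa/\sqrt d)$-Lipschitz functions of $\mathring W$ in Frobenius norm. As the entries of $\mathring W$ have variance $1/d$, both functions have variance $O(\kappa^2/d^2)$, and both are within $O(\kappa t/d)$ of their means with the stated probability.

It remains to locate these means. The estimates above give $\mathbb E_{\mathring W}U^2=O(\kappa^2/\sqrt d)$. By the law of total variance,
$$(\mathbb E_{\mathring W}R)^2=\frac1d\sum_i\Big(\operatorname{Var}_{w_i,g}X_i-\operatorname{Var}_{w_i}\mathbb E_gX_i\Big)-\operatorname{Var}R=\frac1d\sum_i\operatorname{Var}_{w_i,g}X_i-O(\kappa^2/d).$$
Taking square roots and using the triangle inequality, $\mathbb E_{\mathring W}R$ is within $O(\kappa d^{-1/4})$ of $\|\bar X-\mathbb E\bar X\|$. ∎

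From now on, $\Lambda$ denotes a quantity $B^C$, where $C$ depends only on $L$ and may change between occurrences. For $B$-bounded $\theta$ and a $B$-admissible graph, define
$$m_v^\ell=\mathbb Ex_v^\ell,\qquad \mu_v^\ell=\mathbb Ez_v^\ell,\qquad y_v^\ell=x_v^\ell-m_v^\ell,\qquad K^\ell(u,v)=\mathbb E\langle y_u^\ell,y_v^\ell\rangle.$$
Let $Y_v^\ell\in\mathbb R^{3d}$ stack the three vectors $\sum_uS_j^\ell(v,u)y_u^{\ell-1}$. Let $W^\ell=[W_1^\ell\ W_2^\ell\ W_3^\ell]$, and define $\mathring W^\ell$ in the same way. Then
$$z_v^\ell=\mu_v^\ell+W^\ell Y_v^\ell.$$
With $\Sigma^\ell(u,v)=\mathbb E\langle Y_u^\ell,Y_v^\ell\rangle$, the equations (1) hold exactly for the unbarred quantities.

Each layer multiplies Lipschitz constants by at most $3B^2$, so all $y_v^\ell$ and $Y_v^\ell$ are $\Lambda$-regular. A similar induction bounds all $\|x_v^\ell\|$, all means and all covariances, barred or not, by some $\Lambda_0=B^C$. None of these bounds depends on the number of nodes.

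**Templates.** Let $q=\lceil d^{1/(4L)}\rceil$ and $\eta=q^{-1/2}$. Fix an $\eta$-net $\mathcal M$ of the ball $\{|\mu|\le\Lambda_0\}$ with at most $(3\Lambda_0/\eta)^d$ points. Let $r_1,r_2,\dots$ be independent noise vectors, and number the nodes of each graph $1,2,\dots$. We define random vectors recursively.

- A *0-template* is one of the $r_i$.
- An *$\ell$-input* stacks three vectors of the form $\frac Bq\sum_{k=1}^q\varepsilon_k\tilde y_k$, where $\varepsilon_k\in\{0,\pm1\}$ and the $\tilde y_k$ are $(\ell-1)$-templates.
- An *$\ell$-template* is $\sigma_\ell(\tilde\mu+\mathring W^\ell\tilde Y)$ minus its mean, where $\tilde\mu\in\mathcal M$ and $\tilde Y$ is an $\ell$-input.

The $\ell$-inputs depend on $\mathring W^1,\dots,\mathring W^{\ell-1}$, but not on $\mathring W^\ell$, on $\theta$, or on the graph. They are $\Lambda$-regular whenever the blocks of these earlier matrices have operator norm at most 4.

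**Lemma 3.** *Suppose that all $\|\mathring W_j^\ell\|_{\rm op}\le4$. Let $\theta$ be $B$-bounded and $\rho$-close, and let $G$ be $B$-admissible. For all $v$ and $\ell\ge1$ there are $\tilde\mu\in\mathcal M$ and an $\ell$-input $\tilde Y$ such that*
$$|\mu_v^\ell-\tilde\mu|,\qquad \|Y_v^\ell-\tilde Y\|,\qquad \|z_v^\ell-\tilde\mu-\mathring W^\ell\tilde Y\|$$
*are all at most $\Lambda(\rho+\eta)$.*

*Proof.* Assume inductively that each $y_u^{\ell-1}$ is within $\Lambda(\rho+\eta)$ of a template $\tilde y_u$. For $\ell=1$ this holds with zero error. Replacing each $y_u^{\ell-1}$ by $\tilde y_u$ changes $Y_v^\ell$ by at most $\Lambda(\rho+\eta)$.

For each $j$, sample the element $B\operatorname{sgn}(S_j^\ell(v,u))\,\tilde y_u$ of $L^2(g)$ with probability $|S_j^\ell(v,u)|/B$, and zero with the remaining probability. The average of $q$ independent samples has mean $\sum_uS_j^\ell(v,u)\tilde y_u$ and mean squared error at most $\Lambda/q$. So some outcome has error at most $\Lambda\eta$. These outcomes form $\tilde Y$.

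Let $\tilde\mu$ be the net point nearest to $\mu_v^\ell$. Then
$$\|z_v^\ell-\tilde\mu-\mathring W^\ell\tilde Y\|\le\eta+\|(W^\ell-\mathring W^\ell)Y_v^\ell\|+\|\mathring W^\ell\|_{\rm op}\|Y_v^\ell-\tilde Y\|,$$
and the middle term is at most $\Lambda\rho$ by (4). Applying $\sigma_\ell$ and centering are contractions in $\|\cdot\|$. Hence $y_v^\ell$ is within $\Lambda(\rho+\eta)$ of an $\ell$-template, which completes the induction. ∎

*Proof of Theorem 2.* Consider a tuple of at most six $\ell$-inputs $\tilde Y_k$, together with net points $\tilde\mu_k$. Its defining expression has at most $M=O((3q)^L)=O_L(d^{1/4})$ leaves, signs and net points. Renaming the $r_i$ does not change its joint distribution, so we may assume that it uses only $r_1,\dots,r_M$. The number of such tuples is then
$$O\big((3M|\mathcal M|)^M\big)\le\exp(\Lambda d^{3/2}).$$

Condition on the earlier matrices, with blocks of operator norm at most 4. Apply Lemma 2 to $\mathring W^\ell$ and each tuple, taking for $\phi_i(\xi)$ each of
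$$\sigma_\ell(\tilde\mu_{1,i}+\xi_1),\qquad \sigma_\ell(\tilde\mu_{1,i}+\xi_1)\pm\sigma_\ell(\tilde\mu_{2,i}+\xi_2),\qquad \max_k\sigma_\ell(\tilde\mu_{k,i}+\xi_k).$$
The last choice is needed only for Corollary 4. Take $t=\Lambda d^{3/4}$, with $\Lambda$ large enough for a union bound. With probability at least $1-Ce^{-d}$, all initial matrices have norm at most 4, and all these conclusions hold in all layers with error $\Lambda d^{-1/4}\le\Lambda\eta$. We work on this event, which does not involve $\theta$, $\rho$ or $G$.

Fix nodes $u,v$ and take their approximations from Lemma 3. The first choice of $\phi_i$ gives the Gaussian formula for the means in (2). The second gives, by polarization, the formula for the covariance. Both hold for the approximations, with error $\Lambda\eta$.

We now pass back to the network. By (3) and Cauchy–Schwarz, changing the mean vectors and the covariances of $(\zeta_u,\zeta_v)$ by at most $e\le\Lambda$ changes the right-hand sides of (2) by at most $\Lambda\sqrt e$. Vectors are measured in $|\cdot|$ here. By Lemma 3, the unbarred quantities thus satisfy (2) up to an error $\Lambda\sqrt{\rho+\eta}$. They satisfy (1) exactly.

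Let $e_\ell$ be the largest of all $|m_v^\ell-\bar m_v^\ell|$ and $|K^\ell(u,v)-\bar K^\ell(u,v)|$. Then $e_0=0$, and the same continuity estimate gives
$$e_\ell\le\Lambda\big(\sqrt{\rho+\eta}+\sqrt{e_{\ell-1}}\big).$$
Since $\eta\le d^{-1/(8L)}$, we obtain
$$e_L\le\Lambda(\rho+1/d)^c\qquad\text{with } c=2^{-L}/(8L). \tag{5}$$
Hence $|\mathbb E\,\mathcal N_\theta(G)-F_\theta(G)|\le Be_L$. Finally, $\mathcal N_\theta(G)$ is a $\Lambda/\sqrt d$-Lipschitz function of the seed, so its variance is at most $\Lambda/d$. ∎

**Remark 1.** The event in this proof does not depend on the aggregators. Their coefficients may therefore be trained as well.

### A.3 Proof of Theorem 1

The main work is to construct one architecture that separates all UWL classes in $\mathcal G_n$.

A *kernel* $K$ assigns a positive semidefinite matrix to each graph in $\mathcal G_n$. We write $K_{uv}$ for its entries and $\operatorname{sum}_GK$ for the sum of its entries on $G$. Let
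$$\psi(K)_{uv}=\mathbb E[\tanh\zeta_u\tanh\zeta_v],\qquad\zeta\sim N(0,K).$$
Call a kernel *generated* if it is obtained from $I$ by finitely many maps $K\mapsto\psi(SKS)$, where $S=\alpha I+\beta A+\gamma J$ has constant coefficients. Let $\mathcal R$ be the closure of the set of nonnegative multiples of generated kernels.

Write $\tanh x=\sum_{i\text{ odd}}\tau_ix^i$ near zero, and recall that every $\tau_i$ with $i$ odd is nonzero. All derivatives of tanh are bounded. So, as $h\downarrow0$, we have the asymptotic expansion
$$\psi(hK)\sim\sum_{m\ge1}h^mP_m(K),\qquad P_m(K)_{uv}=\sum_{\substack{i+j=2m\\ i,j\text{ odd}}}\tau_i\tau_j\,\mathbb E[\zeta_u^i\zeta_v^j], \tag{6}$$
uniformly over bounded sets of kernels, with $\zeta\sim N(0,K)$. In particular,
$$h^{-1}\psi(hK)_{uv}=K_{uv}-h(K_{uu}+K_{vv})K_{uv}+O(h^2). \tag{7}$$

**Lemma 4.** *If $K\in\mathcal R$, then $\mathcal R$ contains $SKS$ for all $S$ as above, $h^{-1}\psi(hK)$ for all $h>0$, and, for all $t\ge0$, the kernel*
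$$K^{[t]}_{uv}=\frac{K_{uv}}{\sqrt{(1+tK_{uu})(1+tK_{vv})}}.$$

*Proof.* Scalars can be absorbed into $S$, and $\psi$ is continuous. Hence $h^{-1}\psi(hSKS)\in\mathcal R$. Letting $h\to0$ gives the first claim, and $S=I$ gives the second.

By (7), the map $K\mapsto h^{-1}\psi(hK)$ is, up to $O(h^2)$, an Euler step for the equation $\dot K_{uv}=-(K_{uu}+K_{vv})K_{uv}$. The solution at time $t/2$ is $K^{[t]}$. The iterates stay bounded, since their diagonals do not increase, so they converge to this solution as $h\to0$. As $\mathcal R$ is closed, it contains $K^{[t]}$. ∎

**Lemma 5.** *There is a generated kernel $K$ such that $\operatorname{sum}_GK\ne\operatorname{sum}_HK$ whenever $G,H\in\mathcal G_n$ are not UWL-equivalent.*

*Proof.* Consider the kernels in $\mathcal R$ whose diagonal entries exceed $1/2$ and whose other entries lie in $(0,1/2)$. One example is $(I+\gamma J)^2$ for small $\gamma>0$. Among them, choose $K$ to maximize the number of distinct entries, counted over all graphs together, plus the number of distinct values $\operatorname{sum}_GK$. Partition the node pairs of all graphs into *classes* according to their entry in $K$.

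Distinct values remain distinct under small perturbations. By maximality, there is an open neighborhood $\mathcal U$ of $K$ in $\mathcal R$ in which equal entries remain equal and equal sums remain equal. Let $\mathcal V$ be the linear span of $\mathcal U$. Its members are constant on classes.

For $K'\in\mathcal U$ and small $\varepsilon$, the kernel
$$(I+\varepsilon A)K'(I+\varepsilon A)=K'+\varepsilon\,\mathsf M_1K'+\varepsilon^2\,\mathsf M_2K'$$
lies in $\mathcal U$. The same holds with $J$ in place of $A$. Hence $\mathcal V$ is closed under $\mathsf M_1,\mathsf M_2,\mathsf M_3$.

*We claim that $\mathcal V$ contains every function that is constant on classes.* Choose one pair $(u,v)$ from each class, and suppose that $\sum c_{uv}K'_{uv}=0$ for all $K'\in\mathcal V$, where the sum runs over the chosen pairs. We must show that all $c_{uv}$ vanish.

For small $h$ and $t$, Lemma 4 puts $h^{-1}\psi(hK^{[t]})$ in $\mathcal U$. By (6),
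$$\sum c_{uv}\,P_m(K^{[t]})_{uv}=0 \tag{8}$$
for all $m$ and all small $t\ge0$. In $K^{[t]}$ the variance at $u$ is $s_u=(t+1/K_{uu})^{-1}$, while the correlation $x_{uv}=K_{uv}/\sqrt{K_{uu}K_{vv}}$ does not depend on $t$. Thus
$$P_m(K^{[t]})_{uv}=\sum_{\substack{i+j=2m\\ i,j\text{ odd}}}\tau_i\tau_j\,s_u^{i/2}s_v^{j/2}\,\mathbb E[\xi^i\xi'^j],$$
where $\xi,\xi'$ are standard Gaussians with correlation $x_{uv}$.

Group the chosen pairs by the multiset $\{\!\{K_{uu},K_{vv}\}\!\}$. A group with $K_{uu}\ne K_{vv}$ contributes to (8) a rational function of $t$ times
$$\sqrt{(t+1/K_{uu})(t+1/K_{vv})}.$$
A group with $K_{uu}=K_{vv}$ contributes a constant times $(t+1/K_{uu})^{-m}$. Square roots of distinct monic squarefree polynomials, including 1, are linearly independent over $\mathbb R(t)$. The groups of the second kind have distinct poles. So (8) holds for each group separately.

Fix a group and set $t=0$. The moment $\mathbb E[\xi^i\xi'^j]$ is an odd polynomial in $x_{uv}$ of degree $\min(i,j)$. For odd $m$, it follows that $P_m(K)_{uv}$ is an odd polynomial in $x_{uv}$ of degree exactly $m$, because $\tau_m\ne0$. Its coefficients are common to the group. By induction on $m$, we get $\sum c_{uv}x_{uv}^m=0$ over the group for all odd $m$. Within a group the $x_{uv}$ are positive and distinct. By the Vandermonde determinant, all $c_{uv}$ vanish, which proves the claim.

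The functions constant on classes therefore form a space that contains $I$ and is closed under the three moves. By induction, every UWL coloring $\chi_k$ is constant on classes. Now suppose that $\operatorname{sum}_GK=\operatorname{sum}_HK$. Then $\operatorname{sum}_G$ and $\operatorname{sum}_H$ agree on $\mathcal V$, and in particular on all class indicators. So each class has equally many pairs in $G$ and in $H$, and the two graphs are UWL-equivalent.

Thus $K\in\mathcal R$ satisfies the required inequalities. They are finitely many, open, and invariant under scaling, so some generated kernel satisfies them too. ∎

Let $m_G=\frac1{|V|}\sum_v\mathbb Ex_v^L$ denote the mean pooled embedding of $G$.

**Lemma 6.** *There is a tanh architecture such that, at initialization, the matrix $(\langle m_G,m_H\rangle)_{G,H\in\mathcal G_n}$ converges in probability to a positive semidefinite matrix $\Theta$ whose range is the space of UWL-invariant functions.*

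*Proof.* Use full standard Gaussian RNI, zero biases, and the layers that generate the kernel $K$ of Lemma 5. Since tanh is odd, the recursion (1)–(2) yields zero means and covariance $K$. By Lemmas 1 and 5, the numbers $s_G=\operatorname{sum}_GK$ coincide exactly on UWL-equivalent graphs.

Append a layer with aggregator $\varepsilon J$ and bias $\mathbf 1$. In the recursion, every node of $G$ now has mean $\omega_G\mathbf 1$, where
$$\omega_G=\mathbb E\tanh(1+\varepsilon\sqrt{s_G}\,\xi),\qquad\xi\sim N(0,1),$$
and a variance $k_G$ that depends only on $s_G$. The map $s\mapsto\mathbb E\tanh(1+\sqrt s\,\xi)$ has derivative $\frac12\tanh''(1)\ne0$ at zero. So, for small $\varepsilon$, the $\omega_G$ are positive and differ between classes.

Append a last layer with aggregator $I$ and zero bias. The vector $w=\mathring W_1^L\mathbf 1$ is standard Gaussian, and
$$\bar m_{v,i}^L=\Gamma_G(w_i),\qquad\text{where }\ \Gamma_G(x)=\mathbb E\tanh(\omega_Gx+\sqrt{k_G}\,\xi).$$
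By (5) with $\rho=0$ and the law of large numbers, $\langle m_G,m_H\rangle$ converges in probability to $\Theta(G,H)=\mathbb E[\Gamma_G(\xi)\Gamma_H(\xi)]$.

It remains to show that the $\Gamma_G$, one per class, are linearly independent. By dominated convergence,
$$1-\Gamma_G(x)\sim2e^{2k_G}e^{-2\omega_Gx}\qquad(x\to\infty).$$
A relation $\sum c_G\Gamma_G=0$ gives $\sum c_G=0$ in the limit, and hence $\sum c_G(1-\Gamma_G)=0$. The decay rates are distinct, so all $c_G$ vanish. ∎

*Proof of Theorem 1.* Let $\theta'$ denote all parameters except $a$. Along the flow, $-\dot{\mathcal L}=|\dot a|^2+\lambda^{-1}\|\dot\theta'\|^2$. The initial loss $\mathcal L_0$ is the average of $f^2$, since $a$ starts at zero. By Cauchy–Schwarz, for $t\le T$,
$$|a(t)|\le\sqrt{T\mathcal L_0},\qquad\|\theta'(t)-\theta'(0)\|\le\sqrt{\lambda T\mathcal L_0}. \tag{9}$$

*1 ⇒ 2.* By (9), the trained parameters are $\sqrt{T\mathcal L_0/d}$-close. With high probability, they are also $B$-bounded for a constant $B$.

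*2 ⇒ 3.* Let $G,H$ be UWL-equivalent. Take $\delta=1/2$, and enlarge $B$ so that $B\ge4$ and both graphs are admissible. Theorem 2 and Chebyshev's inequality give $|f(G)-F_\theta(G)|\le\epsilon+o(1)$, and likewise for $H$. Since $F_\theta(G)=F_\theta(H)$, we get $|f(G)-f(H)|\le2\epsilon$ for every $\epsilon>0$.

*3 ⇒ 1.* Use the architecture of Lemma 6, and let $N=|\mathcal G_n|$. Below, implied constants may depend on $T$, but not on $d$ or $\lambda$. With high probability, the parameters stay $B$-bounded on $[0,T]$ for a constant $B$. Let $C_G(t)$ be the covariance matrix of the pooled embedding. Then
$$\dot a=-\frac2N\sum_G\Big[\big(\langle a,m_G(t)\rangle-f(G)\big)\,m_G(t)+\frac1dC_G(t)\,a\Big].$$
By (4), $\|C_G(t)\|_{\rm op}=O(1)$. On $B$-bounded parameters, each $x_v^\ell$ is $\Lambda$-Lipschitz in $\theta'$ with respect to $\|\cdot\|$, by induction on $\ell$. So (9) gives $|m_G(t)-m_G(0)|=O(\sqrt\lambda)$.

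The vector $p$ with entries $p_G(t)=\langle a(t),m_G(0)\rangle$ therefore satisfies $p(0)=0$ and, uniformly on $[0,T]$,
$$\dot p=-\tfrac2N\Theta(p-f)+O(\sqrt\lambda)+o(1).$$
Hence
$$p(T)=f-e^{-2T\Theta/N}f+O(\sqrt\lambda)+o(1).$$
Since $f$ lies in the range of $\Theta$, we can choose $T$ so that all entries of $e^{-2T\Theta/N}f$ are at most $\epsilon/4$ in absolute value. As $\mathbb E\,\mathcal N_\theta(G)=p_G(T)+O(\sqrt\lambda)$, we can then choose $\lambda$ so that all expected outputs are within $\epsilon/2$ of $f$ with high probability. The outputs have variance $O(1/d)$, and Chebyshev's inequality completes the proof. ∎

### A.4 Proofs for Section 4

*Proof of Proposition 3.* Let $G,H$ be UWL-equivalent. By Lemma 1, the diagonal colors form a joint equitable partition with equal class sizes, so the graphs are 1-WL-equivalent. The matrices $\mathsf M_1^kI=2^kA^k$ are stable, so their traces agree and the graphs are cospectral. Thus UWL separates $C_6$ from $2C_3$, which 1-WL does not.

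Now consider any joint coloring of ordered pairs whose indicator matrices span a space that contains $I$ and is closed under left and right multiplication by $A$ and $J$. By induction, it refines every $\chi_k$. The stable 2-WL coloring has this property. So does the stable coloring of the node-marking subgraph WL test with all local and global aggregations. Zhang et al. [2023] prove that the latter test is equivalent to their test SSWL, and that it fails on some pair of graphs that 2-WL distinguishes. UWL fails on that pair as well. ∎

*Proof of Corollary 4.* Put both graphs on $\mathbb Z_6$, and let $P$ be the cyclic shift. Their adjacency matrices are $P+P^{-1}$ and $P^2+P^{-2}$, which have the same square $2I+P^2+P^{-2}$. For circulant $K$, the matrix $AKA=A^2K$ is therefore the same in both graphs.

Both graphs are 2-regular on six nodes, so each ACR aggregator is the same multiple of $I$, $A$ or $J$ in both. By induction in (1)–(2), the means are common to all twelve nodes, and $\bar\Sigma^\ell$ and $\bar K^\ell$ are the same circulant matrices in both graphs. Hence the values of $F_\theta$ agree, and Theorem 2 applies.

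For max pooling, apply Lemma 3 to all six nodes and use the last choice of $\phi_i$ in the proof of Theorem 2. Together with (3) and the bound on $e_{L-1}$, this puts the expected output within $\Lambda(\rho+1/d)^c$ of
$$\frac1d\sum_ia_i\,\mathbb E\max_v\sigma_L(\bar\mu_{v,i}^L+\zeta_v),\qquad\zeta\sim N(0,\bar\Sigma^L).$$
This value is again the same for both graphs. ∎

*Proof of Corollary 5.* By (9), the parameters at time $T$ are $\sqrt{T\mathcal L_0/d}$-close. With high probability, they are also $(B_0+\sqrt{T\mathcal L_0})$-bounded, where the constant $B_0\ge4$ is large enough to make $G,H$ admissible.

For the first claim, apply Theorem 2 with $B=B_0+\sqrt{d^{c_1}\mathcal L_0}$. The error is $O(d^{Cc_1/2-c(1-c_1)/2})$, which tends to zero for small $c_1$. For the second claim, we may assume $B\ge B_0$. The error is at most $B^C(\sqrt{c_2\mathcal L_0}+1/d)^c$, which is below $\Delta/2$ for small $c_2$ and large $d$. ∎

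*Proof of Theorem 6(a).* The universality proof of [Abboud et al., 2021] approximates any $f$, to any accuracy and confidence, by an ACR network of some finite width $d_0$. It uses one uniform $[0,1]$ feature per node, activations with values in $[0,1]$, and a linear output whose magnitude is bounded in terms of $f$ alone. We may therefore choose such a network whose expected output is within $\epsilon/2$ of $f$ on $\mathcal G_n$. Its random feature is uniform noise on $[-\frac12,\frac12]$ plus a bias. Let $B_0$ bound the operator norms of its matrices.

Use full RNI, and place $k$ disjoint copies of this network in the first $kd_0$ coordinates by overwriting the corresponding rows of each $\mathring W_j^\ell$ and setting the biases. With high probability, the new matrices have operator norm at most $4+B_0$, and differ from the old ones by at most $(4+B_0)\sqrt{kd_0}$ in Frobenius norm. So they are $\rho$-close for some $k=\Theta(d)$.

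Let $a$ average the outputs of the copies. Then $|a|^2=O(d/k)=O(1)$. The copies use independent noise, so their average is within $\epsilon$ of $f$ with probability at least $1-\delta$ once $d$ is large. ∎

*Proof of Theorem 6(b).* For every graph $F$ of treewidth greater than $k$, there are $k$-WL-equivalent graphs with different numbers of homomorphisms from $F$ [Neuen, 2024]. Taking $F=K_{k+2}$ gives $k$-WL-equivalent graphs $G,H$ with different numbers of $(k+2)$-cliques.

Use full standard Gaussian RNI, the aggregator $I+\tau A$, and the bias $-s\mathbf 1$. Let $\zeta\sim N(0,(I+\tau A)^2)$ and $Z_G=\max_v\zeta_v$. If $w_i$ are the rows of the weight matrix, the expected output is
$$\frac1d\sum_i\mathbb E\big(\|w_i\|_2Z_G-s\big)_+,$$
and the variance is $O(1/d)$ by the Poincaré inequality. So the output converges in probability to $\mathbb E(Z_G-s)_+$. As $s$ varies, these limits determine the law of $Z_G$. It thus suffices to find $\tau$ for which $Z_G$ and $Z_H$ have different laws.

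Suppose that the laws agree for all $\tau$. By inclusion–exclusion,
$$\Pr(Z_G>s)=\sum_{\emptyset\ne U\subseteq V}(-1)^{|U|+1}\Pr(\zeta_v>s\text{ for all }v\in U).$$
Let $\varphi$ be the standard Gaussian density and $Q$ its upper tail. By the heat equation for Gaussian densities, the probability indexed by $U$ has the following Taylor series at $\tau=0$:
$$\exp\Big(\sum_{u,v\in U}\big(\tau A+\tfrac12\tau^2A^2\big)_{uv}\,\partial_{s_u}\partial_{s_v}\Big)\prod_{v\in U}Q(s_v)\ \Big|_{s_v=s}.$$
Its coefficient $c_{U,j}(s)$ of $\tau^j$ is a homogeneous polynomial of degree $|U|$ in $Q(s)$ and $\varphi(s)$, with coefficients in $\mathbb R[s]$.

The functions $Q$ and $\varphi$ are algebraically independent over $\mathbb R(s)$, because $\varphi$ is transcendental and, by Liouville's theorem, $Q$ is not elementary. Hence $\sum_{|U|=p}c_{U,j}$ is the same function for $G$ and $H$, for all $p$ and $j$.

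Let $e(U)$ be the number of edges inside $U$. As $s\to\infty$ we have $Q^{(i)}(s)/Q(s)\sim(-s)^i$, and the terms involving $A^2$ carry fewer than $2j$ derivatives. Therefore
$$\frac{c_{U,j}(s)}{s^{2j}\,Q(s)^{|U|}}\longrightarrow\frac{(2e(U))^j}{j!}.$$
All power sums $\sum_{|U|=p}e(U)^j$ thus agree for $G$ and $H$. They determine the number of $p$-sets with any given number of edges. For $p=k+2$, this contradicts the choice of $G$ and $H$. ∎
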